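# Tight Tree Heights for Near-Optimal Allgather on Bounded-Degree Direct-Connect Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Krishnamurthy showed that pipelined spanning trees attain the optimal allgather bandwidth, and left open how low these trees can be. We determine the worst-case height, up to a constant factor in the exponent, for full-duplex topologies with no switches, unit-bandwidth links, and degree at most a fixed $d\ge4$. On every such topology of diameter $D\ge2$, and for every $0<\varepsilon\le1/2$, trees of height $D^{O(\log(1/\varepsilon))}$ come within a factor $1+\varepsilon$ of the optimal bandwidth runtime. For $2^{-\sqrt D}\le\varepsilon\le1/2$, height $D^{\Omega(\log(1/\varepsilon))}$ can be necessary. For any fixed $\gamma>0$, exact optimality can force height $\Omega(N^{1-\gamma})$ on 4-regular $N$-node topologies of diameter $O(\log N)$. On some of our examples, network coding needs only $N^{o(1)}$ steps to reach a bandwidth runtime for which uncoded schedules need $N^{1-o(1)}$.

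## 1 Introduction

This section sets up the problem and presents the lower bound construction. §1.1 defines the bandwidth runtime and the height of a schedule. §1.2 states the tradeoff between them. §1.3 describes a topology on which short routes conflict with optimal bandwidth. Proofs are collected in Appendix B.

### 1.1 Pipeline Schedules and Their Height

A *topology* is a connected multigraph $G=(V,E)$ on $N\ge2$ compute nodes. Each *link* consists of two opposite *arcs* of unit bandwidth. A link of integer bandwidth $b$ counts as $b$ parallel links, so the degree of a node is its total egress bandwidth. We write $\delta(S)$ for the set of links with exactly one end in $S$.

In allgather, each node has a shard of size 1 that all other nodes must receive. A *pipeline schedule* gives nonnegative weights to spanning out-trees, with total weight 1 at each root. Its *bandwidth runtime* is the largest total weight on any arc. Its *height* is the largest height of a tree of positive weight. Zhao and Krishnamurthy [1] proved that the least possible bandwidth runtime is

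$$\tau=\max_{\emptyset\ne S\subsetneq V}\frac{N-|S|}{|\delta(S)|}.\tag{1}$$

Their construction places no bound on height beyond $N-1$. They point out that low trees would reduce latency and speed up the convergence of the pipeline, and that minimizing height is NP-complete [1, §2.3]. ForestColl [2] likewise gives no guarantee of optimal latency, and Yang [3] lists the joint optimization of bandwidth and delay as an open direction.

Every schedule has height at least the diameter. We ask how much more is needed to approach (1).

### 1.2 Height-Bandwidth Tradeoff

Our first result limits every method of constructing the trees, regardless of how many trees it uses or how long it runs.

**Theorem 1.** *For all integers $m\ge2$ and $t\ge1$, there is a 4-regular topology $G_{m,t}$ with $16(3m)^t\le N\le20(3m)^t$ and diameter at most $23mt$ on which every pipeline schedule of bandwidth runtime at most $(1+3^{-t}/2)\tau$ has height at least $m^t/2$.*

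The second result is a matching upper bound for all topologies of bounded degree.

**Theorem 2.** *For every $d$ there is a constant $C_d$ with the following property. For $0<\varepsilon\le1/2$, every topology of maximum degree at most $d$ and diameter at most $D$, where $D\ge2$, has a pipeline schedule of bandwidth runtime at most $(1+\varepsilon)\tau$ and height at most $D^{C_d\log(1/\varepsilon)}$.*

Let $H_d(D,\varepsilon)$ be the least height that permits bandwidth runtime $(1+\varepsilon)\tau$ on every topology of maximum degree at most $d$ and diameter at most $D$.

**Corollary 3.** *Fix $d\ge4$ and let $D\ge2$.*

- *(a) $H_d(D,\varepsilon)=D^{\Theta(\log(1/\varepsilon))}$ for $2^{-\sqrt D}\le\varepsilon\le1/2$.*
- *(b) $H_d(D,0)=2^{\Theta(D)}$.*
- *(c) For each $\gamma\in(0,1)$, there are arbitrarily large 4-regular topologies of diameter $O_\gamma(\log N)$ on which every bandwidth optimal pipeline schedule has height at least $N^{1-\gamma}/40$.*

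Thus any fixed loss of bandwidth allows height polynomial in the diameter, but no single polynomial works for all losses. Reversing all arcs gives the same results for the in-trees of reduce-scatter.

### 1.3 Minimality-or-Shortcut Dilemma

A bandwidth optimal schedule must send each chunk across a bottleneck cut only once. This requirement is called *minimality* in [1]. We build a topology in which every short route between two chosen nodes enters some bottleneck sets twice.

We define gadgets $Q_0,Q_1,\dots$, each with two *ports* $p$ and $q$. The gadget $Q_0$ consists of its two ports and two parallel links. The gadget $Q_j$ has two new ports and $m$ *blocks*. Block $i$ contains three copies $X_i,Y_i,Z_i$ of $Q_{j-1}$, called *children*. We add these links:

- an upper rail, joining $p$ to $p(X_1)$, each $q(X_i)$ to $p(X_{i+1})$, and $q(X_m)$ to $q$;
- a lower rail, defined in the same way on the $Z_i$;
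- links from $p(Y_i)$ to both ports of $X_i$, and from $q(Y_i)$ to both ports of $Z_i$.

```
 ... ---- p(X_i) [ X_i ] q(X_i) ---- ...     upper rail
                \       /
                 p(Y_i)
                 [ Y_i ]
                 q(Y_i)
                /       \
 ... ---- p(Z_i) [ Z_i ] q(Z_i) ---- ...     lower rail
```

*Figure 1: One block of $Q_j$. Each bracket stands for the interior of a copy of $Q_{j-1}$.*

The topology $G_{m,t}$ is a ring of eight copies of $Q_t$, with two parallel links from the port $q$ of each copy to the port $p$ of the next. Every node has degree 4, and every copy of every gadget has exactly four boundary links.

For $j\ge1$, the ports of $Q_j$ are joined by two link-disjoint *express paths* of length $3m+1$. One passes block $i$ as $p(X_i),p(Y_i),q(X_i)$, and the other as $p(Z_i),q(Y_i),q(Z_i)$. The express paths of $Q_0$ are its two links. These paths let any pair of nodes communicate at full bandwidth over short routes.

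**Proposition 4.** *$G_{m,t}$ has the size and diameter stated in Theorem 1. Any two of its nodes are joined by four link-disjoint paths of length $O(mt)$. In particular, $\tau=(N-1)/4$.*

However, the upper express path enters each $X_i$ twice, and the lower one enters each $Z_i$ twice. A tree that avoids double entries must go through the interior of a child in every block, because of the following fact.

**Proposition 5.** *For $j\ge1$, every path in $Q_j$ between its ports contains both ports of at least one child in each block.*

The same choice arises inside that child. Each level of recursion multiplies the path length by $m$, while the fraction of gadgets that the path must traverse falls only by a factor of 3. Shortcutting the path at depth $t$ therefore costs about a $3^{-t}$ fraction of the bandwidth. The proof of Theorem 1 makes this precise.

## 2 Schedule Design

We now turn to Theorem 2. Fix a topology $G$ of maximum degree at most $d$ and diameter at most $D$, with $d,D\ge2$. The construction has four parts:

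- §2.1: Reduce the problem to finding one cheap, low tree per root under given arc prices.
- §2.2: Identify the cuts that may have little spare bandwidth.
- §2.3: Build a low *guide tree* that is connected inside almost all of these cuts, weighted by price.
- §2.4: Use a small part of the guide tree to shortcut a cheapest out-tree.

The closest earlier work is by Chuzhoy, Parter and Tan [4]. In a $\lambda$-edge-connected graph, they pack $\lfloor\lambda/2\rfloor$ spanning trees with congestion 2 and diameter $O((101\lambda\ln N)^D)$. If every pair of nodes has $\lambda$ edge-disjoint paths of length at most $D$, they pack $\lambda$ trees with congestion $O(\log N)$ and diameter $O(D\log N)$. Their lower bound requires $\lambda\ge4D$, and an earlier one by Ghaffari and Kuhn [5] requires $\lambda=\Omega(\log N)$. Emdin, Guerraoui and Paramonov [6] use the methods of [4] to bring broadcast completion time within a factor $O(\log N)$ of the coded optimum.

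For bounded degree, one breadth-first tree per root is already within a factor $2d$ of (1). The difficulty therefore lies in the factor $1+\varepsilon$, which those bounds do not resolve. Our packings are fractional, so they do not settle the questions on edge-disjoint trees in [4, §1.2].

Several tools come from earlier work. The price decomposition is Edmonds' cycle contraction [7]. Rerouting a path inside the members of a laminar family is used by Svensson, Tarnawski and Végh [8]. Shortcutting a tall tree with parts of a low one, and hitting a polynomial family of long paths by sampling, both appear in [4, §3]. The choice of scales in §2.4 is a shifting argument in the manner of Baker [9]. The logarithmic dependence on $1/\varepsilon$ comes from Theorem 9.

**Notation.** Let $A$ be the set of arcs. An arc *enters* $S$ if its head is in $S$ and its tail is not. A family of sets is *laminar* if any two members are nested or disjoint. A path *revisits* $S$ if its nodes in $S$ are not consecutive. A tree *breaks* $S$ if its nodes in $S$ induce more than one component, ignoring directions. For a function $f$ on arcs or links, $f(T)$ denotes its sum over $T$.

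### 2.1 Arc Prices

The following standard reduction lets us treat the roots separately.

**Proposition 6.** *Suppose that for every $\ell:A\to\mathbb R_{\ge0}$ there are spanning out-trees $T_\rho$ of height at most $H$, one for each root $\rho$, with $\sum_\rho\ell(T_\rho)\le\theta\,\ell(A)$. Then some pipeline schedule has height at most $H$ and bandwidth runtime at most $\theta$.*

Fix the prices $\ell$. We decompose them into charges for entering sets and a remainder.

**Proposition 7** (after Edmonds [7]). *There are a laminar family $\mathcal L$ of nonempty proper subsets of $V$, containing all singletons, and numbers $y_S,r(e)\ge0$ such that*

$$\ell(e)=r(e)+\sum_{S\in\mathcal L:\ e\text{ enters }S}y_S\qquad(e\in A).\tag{2}$$

*Moreover, for each non-singleton $S\in\mathcal L\cup\{V\}$, the maximal members properly inside $S$ are joined in a directed cycle by arcs with $r(e)=0$.*

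We fix these cycles and call their arcs *cycle arcs*. By induction, every member of $\mathcal L$ induces a connected subgraph.

For an out-tree $T$ rooted at $\rho$, not necessarily spanning, define

$$\operatorname{excess}(T)=\ell(T)-\sum\{y_S:\ S\in\mathcal L,\ \rho\notin S,\ S\text{ meets }T\}.$$

The excess consists of the remainders $r(e)$ and the charges for repeated entries, including entries into sets that contain the root.

### 2.2 Narrow Cuts

From (1) we have $N/(2d)\le\tau\le N-1$. Put

$$\kappa=\lfloor N/\tau+1/2\rfloor,\qquad h=2(4D)^\kappa,$$

so that $1\le\kappa\le2d$. A nonempty proper subset $S$ of $V$ is *narrow* if $|\delta(S)|\le\kappa$, and *small* if $|S|\le\tau/4$. In $G_{m,t}$ we have $\kappa=4$, and every gadget is narrow.

**Proposition 8.**

- *(a) Every small set has $|\delta(S)|\ge\kappa$. Every nonempty proper subset that is not narrow satisfies $\tau|\delta(S)|\le(2\kappa+2)\big(\tau|\delta(S)|-(N-|S|)\big)$.*
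- *(b) A chain of distinct nested narrow sets has fewer than $h$ members.*
- *(c) If $S$ is narrow or $S=V$, and $G[S]$ is connected, then shortest paths in $G[S]$ have at most $h$ nodes.*
- *(d) Let $S$ be small, and contract $V\setminus S$ to one node. Then any two distinct nodes of $S$ are joined by $\kappa$ link-disjoint paths of at most $h$ nodes each.*

Part (d) is a quantitative form of a remark in [4, §1.2]. By part (a), a cut that is not narrow has a constant fraction of its bandwidth to spare. Narrow cuts may have none, so they need separate treatment.

### 2.3 Guide Tree Construction

Let $\mathcal N$ be any laminar family of narrow sets with weights $y_S\ge0$. Write $W(S)$ for the total weight of the members contained in $S$, including $S$ itself.

Our basic operation is to *patch* a path $P$ along a collection of disjoint sets. We follow $P$ from its start. On arriving in one of the sets, say $C$, we replace the stretch up to the last node of $P$ in $C$ by a chosen path inside $C$ with the same ends. We then continue from that last node.

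The result is a path that meets each such $C$ only in its chosen path, if at all. Patching only deletes nodes and inserts nodes of $C$ between two nodes of $C$. Hence it creates no new revisit to a set that contains, or is disjoint from, each of the patched sets.

Patching all revisits recursively can produce very long paths, as §1.3 shows. The next theorem says that each level of patching removes a constant fraction of the remaining weight.

**Theorem 9.** *Let $S\in\mathcal N$ be small, let $u,v\in S$, and let $t\ge0$ be an integer. There is a path from $u$ to $v$ in $G[S]$ with at most $h^{t+1}$ nodes such that the members of $\mathcal N$ it revisits have total weight at most $(1-1/d)^tW(S)$.*

We assemble these paths into a spanning tree.

**Theorem 10.** *Suppose that every member of $\mathcal N$ induces a connected subgraph. Let $0<\varepsilon\le1/2$ and $t=\lceil d\ln(8/\varepsilon)\rceil$. Then $G$ has a spanning tree $F$ of diameter at most $64d^2h^{2t+9}/\varepsilon$ such that the members it breaks have total weight at most $\varepsilon W(V)$.*

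### 2.4 Out-Tree Construction

The guide tree may still be expensive, since it ignores the remainders and the sets that are not narrow. We therefore use only a small part of it.

Let $F$ be a spanning tree of diameter $D_F$. Let $\mathcal I$ consist of the narrow members of $\mathcal L$ that $F$ does not break. The part of the price that $F$ does not control is

$$w(e)=r(e)+\sum_{S\in\mathcal L\setminus\mathcal I:\ e\text{ enters }S}y_S.\tag{3}$$

**Theorem 11.** *Let $k\ge1$ be an integer, and put $B=(\kappa h+3)D_F+1$ and $\Lambda=\lceil3B^{k+1}\ln N\rceil$. Every root has a spanning out-tree of excess at most $w(A)/k$ and height at most $(\log_2N+2)(\Lambda+1)(D_F+1)$.*

The tree is grown in rounds over finer and finer partitions of $F$ into subtrees. It uses cycle arcs between the subtrees and links of $F$ within them. Using only every $k$-th partition reduces the excess by a factor of $k$.

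## 3 Bandwidth and Height Analysis

We combine the parts to prove Theorem 2. Given prices $\ell$, apply Proposition 7. Apply Theorem 10 to the narrow members of $\mathcal L$. Then apply Theorem 11 with $k=2d(2\kappa+2)$ to obtain a tree $T_\rho$ for every root $\rho$.

**Bandwidth.** Exactly $|\delta(S)|$ arcs enter $S$. By (2), the priced spare bandwidth is

$$\sigma:=\tau\ell(A)-\sum_{S\in\mathcal L}y_S(N-|S|)=\tau r(A)+\sum_{S\in\mathcal L}y_S\big(\tau|\delta(S)|-(N-|S|)\big).$$

Every term on the right is nonnegative by (1). By Proposition 8(a), the remainders and the sets that are not narrow contribute at most $(2\kappa+2)\sigma$ to $\tau w(A)$. Since $\sum_Sy_S\le\ell(A)$, the broken narrow sets contribute at most $\tau\kappa\varepsilon\ell(A)$. Using $N\le2d\tau$, we obtain

$$\frac{Nw(A)}{k}\le\frac{\tau w(A)}{2\kappa+2}\le\sigma+\varepsilon\tau\ell(A).$$

Each set $S$ omits exactly $N-|S|$ roots. Therefore

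$$\sum_\rho\ell(T_\rho)\le\sum_{S\in\mathcal L}y_S(N-|S|)+\frac{Nw(A)}k\le(1+\varepsilon)\tau\ell(A).$$

**Height.** All implied constants here depend only on $d$. We have $h=D^{O(1)}$, $t=O(\log(1/\varepsilon))$ and $k=O(1)$. Since $D\ge2$, both $D_F$ and $B$ are at most $D^{O(\log(1/\varepsilon))}$. Also $N\le d^{D+1}$, so $\log N=O(D)$. The height in Theorem 11 is thus at most $D^{O(\log(1/\varepsilon))}$, uniformly in $\ell$. Proposition 6 now gives Theorem 2. ∎

## A Network Coding

Theorem 1 also applies to step-based schedules. In a step of duration $a$, each arc carries at most $a$ units of data, and received data can be used only in later steps. The bandwidth runtime is the total duration of the steps.

Without coding, the first receptions of any piece of data form an out-tree whose height is at most the number of steps. These trees form a pipeline schedule with no larger bandwidth runtime. On $G_{m,t}$, reaching $(1+3^{-t}/2)\tau$ therefore takes at least $m^t/2$ steps.

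Coding cannot improve on the cut bound (1), but it can approach that bound in far fewer steps.

**Theorem 12.** *For $0<\varepsilon\le1$ and arbitrarily divisible shards, a linear network code performs allgather on $G_{m,t}$ in $O(mt/\varepsilon)$ steps with bandwidth runtime at most $(1+\varepsilon)\tau$.*

Take $m=3^t$ and $\varepsilon=3^{-t}/2$, so that $N=\Theta(3^{t^2+t})$. For the same bandwidth guarantee, coding needs $O(t9^t)=2^{O(\sqrt{\log N})}$ steps, while forwarding needs $3^{t^2}/2=N^{1-o(1)}$. This is consistent with the $O(\log N)$ coding gap of [6], where the uncoded schedule may also lose a logarithmic factor in bandwidth.

We leave three questions open:

1. What is the best constant in the exponent of Corollary 3(a), and how does it depend on $d$?
2. Does Theorem 2 extend to topologies with switches that cannot multicast?
3. Does it extend to Eulerian topologies that are not full-duplex?

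## B Proofs

### Proof of Proposition 4

The gadget $Q_t$ has $2\sum_{i=0}^t(3m)^i$ nodes, which gives the bounds on $N$. The express paths of a gadget contain the ports of all its children. Hence every node is within distance $t(3m+1)$ of the port $p$ of its copy of $Q_t$. The diameter is at most $2t(3m+1)+4(3m+2)\le23mt$.

We claim that every node $v$ of $Q_j$ is reached by four link-disjoint paths, two from each port, of length at most $(6m+1)(j+1)$. Paths of length zero are allowed. If $v$ is a port, take two such paths and the two express paths.

Otherwise $v$ lies in some block $i$. Follow both express paths from both ends until they reach the four ports of $X_i$ and $Z_i$.

- If $v\in Y_i$, extend each path by one link to a port of $Y_i$.
- If $v\in X_i$, extend the two paths at $Z_i$ to $q(Y_i)$, then along the two express paths of $Y_i$, and then to the two ports of $X_i$.
- The case $v\in Z_i$ is symmetric.

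In each case two paths arrive at each port of the child containing $v$. They have length at most $6m+1$ and use no link inside that child. The claim follows by induction.

Let $o$ be the port $p$ of one copy of $Q_t$. Going around the ring in both directions and applying the claim gives four link-disjoint paths of length $O(mt)$ from $o$ to any other node.

For two nodes $u,v$, consider the union of their path systems. It has $O(mt)$ links. Every cut separating $u$ from $v$ separates one of them from $o$, so it contains at least four links of this union. Menger's theorem gives the required paths. Thus all cuts have at least four links, and singletons attain the maximum in (1). ∎

### Proof of Proposition 5

Block $i$ separates the ports of $Q_j$. The path therefore has a subpath inside the block from $\{p(X_i),p(Z_i)\}$ to $\{q(X_i),q(Z_i)\}$. If its ends belong to the same child, we are done. Otherwise it runs between $X_i$ and $Z_i$. Within the block, the only outside neighbor of $X_i$ is $p(Y_i)$, and that of $Z_i$ is $q(Y_i)$. The subpath contains both. ∎

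### Proof of Theorem 1

Let $\varepsilon=3^{-t}/2$, and consider a schedule of bandwidth runtime at most $(1+\varepsilon)\tau$. Sample a tree $T$ with probability equal to its weight divided by $N$. Its root is uniformly distributed.

Let $S$ be a copy of a gadget. Every component of $T[S]$ contains the root or the head of an arc of $T$ entering $S$. Four arcs of $G$ enter $S$, so the expected number of components is at most

$$\frac{4(1+\varepsilon)\tau+|S|}{N}\le1+\varepsilon+\frac{|S|}N.$$

There is always at least one component. Hence $T$ breaks $S$ with probability at most $\varepsilon+|S|/N$.

Fix one copy of $Q_t$. It contains $(3m)^i$ disjoint copies of $Q_{t-i}$, which we say have *depth* $i$. Together they have at most $N/8$ nodes. Let $b_i$ be the number of them that $T$ breaks. Then

$$\mathbb E\sum_{i=0}^{t-1}\frac{b_i}{m^i}\le\sum_{i=0}^{t-1}\Big(3^i\varepsilon+\frac1{8m^i}\Big)<\frac14+\frac14.$$

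Fix a tree of positive weight with $\sum_{i<t}b_i/m^i<1/2$. Let $P$ be its undirected path between the ports of the fixed copy. Let $c_i$ count the copies of depth $i$ with both ports on $P$, so that $c_0=1$.

If such a copy is not broken, the stretch of $P$ between its ports lies inside it. For $i<t$, Proposition 5 then gives $m$ children with both ports on $P$. Consequently $c_{i+1}\ge m(c_i-b_i)$, and

$$\frac{c_t}{m^t}\ge1-\sum_{i<t}\frac{b_i}{m^i}>\frac12.$$

So $P$ has at least $2c_t>m^t$ nodes, and hence at least $m^t$ links. A rooted tree containing $P$ has height at least $m^t/2$. ∎

### Proof of Corollary 3

A path topology shows that $H_d(D,\varepsilon)\ge D$. This covers the lower bounds in (a) and (b) for bounded $D$, and the lower bound in (a) for $\varepsilon>1/6$.

(a) The upper bound is Theorem 2. For the remaining lower bound, take $t=\lfloor\log_3(1/(2\varepsilon))\rfloor$ and $m=\lfloor D/(23t)\rfloor$. Then $1\le t\le\sqrt D$, and $m\ge2D^{1/4}$ for large $D$. Theorem 1 gives height at least $D^{t/4}$.

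(b) By [1], height $N-1\le d^{D+1}$ suffices. For the lower bound, take $m=2$ and $t=\lfloor D/46\rfloor$.

(c) Fix $m\ge2$ with $m\ge(3m)^{1-\gamma}$ and let $t$ grow. Then $m^t/2\ge(N/20)^{1-\gamma}/2\ge N^{1-\gamma}/40$. ∎

### Proof of Proposition 6

Consider the finite zero-sum game in which one player chooses a tree of height at most $H$ for every root and the other chooses an arc. The payoff is the number of chosen trees using that arc. By hypothesis, every mixed strategy on arcs has a reply with expected payoff at most $\theta$. The minimax theorem gives a distribution on choices of trees with expected load at most $\theta$ on every arc. Its marginals form the schedule. ∎

### Proof of Proposition 7

Start with the singletons, $y=0$ and $r=\ell$. For every current maximal set $S$, raise $y_S$ and lower $r$ equally on the arcs entering $S$, until one of them has $r=0$. Each arc enters at most one maximal set, so these changes are independent.

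Every maximal set now has an entering arc with $r=0$, so some of these arcs form a directed cycle on the maximal sets. Add the union of the sets on that cycle, with weight 0. Repeat until the union is $V$, which is not added. Arcs inside a union are never changed again. ∎

### Proof of Proposition 8

(a) We have $\kappa-\frac12\le N/\tau<\kappa+\frac12$. If $S$ is small, then (1) gives $|\delta(S)|\ge N/\tau-\frac14\ge\kappa-\frac34$, and $|\delta(S)|$ is an integer. If $|\delta(S)|\ge\kappa+1$, then

$$\tau|\delta(S)|-N\ge\tau\big(|\delta(S)|-\kappa-\tfrac12\big)\ge\frac{\tau|\delta(S)|}{2\kappa+2}.$$

(b) Suppose $S_1\supsetneq\dots\supsetneq S_n$ with $n\ge2$, and that $i$ specified links belong to all of their boundaries. These links join $S_n$ to $V\setminus S_1$.

Choose a node in $S_j\setminus S_{j+1}$, where $j=\lfloor n/2\rfloor$. Follow a shortest path from it toward $S_n$, stopping at the first node outside $S_1\setminus S_n$. This path has at most $D$ links and uses none of the specified ones. It crosses at least $\lfloor n/2\rfloor\ge n/3$ of the boundaries. Hence some subchain of at least $n/(3D)$ sets has $i+1$ common boundary links.

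Starting with $n\ge h$ and $i=0$, we could apply this argument $\kappa+1$ times. That would give a narrow set with $\kappa+1$ boundary links, which is impossible.

For (c) and (d) we use one observation. Suppose every node of a digraph is joined to a node of a set $Z$ by a path of at most $D$ links usable in both directions. Then every shortest path has at most $(2D+1)|Z|$ nodes. Indeed, two nodes assigned to the same member of $Z$ are at most $2D$ positions apart on it.

(c) The case $S=V$ is immediate. Otherwise apply the observation to $G[S]$, with $Z$ the set of at most $\kappa$ nodes of $S$ incident with $\delta(S)$. We have $\kappa(2D+1)\le h$.

(d) The contracted graph has diameter at most $D$. It is $\kappa$-edge-connected by (a), since every cut has one side contained in $S$. Build an integral flow of value $\kappa$ between the two nodes by shortest augmenting paths.

Let $Z$ consist of the two nodes and all nodes on earlier augmenting paths. Links with an end outside $Z$ carry no flow, so the observation applies to the residual graph. Each augmentation multiplies $|Z|$ by at most $2D+2\le4D$. The final flow is supported on at most $h$ nodes. After opposite flows are cancelled, it contains the required paths. ∎

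### Proof of Theorem 9

Assume $u\ne v$. We may replace $S$ by the smallest member containing both nodes. Every member inside $S$ is small and narrow, so it has exactly $\kappa$ boundary links.

Take the $\kappa$ paths from Proposition 8(d). At most $\lfloor\kappa/2\rfloor$ of them pass through the contracted node. Fix $g=\lceil\kappa/2\rceil\le d$ of the others. For $t=0$, any one of these suffices.

Say that a path *exposes* a member $C\subseteq S$ if it revisits some member containing $C$. We claim that no $C$ is exposed by all $g$ paths.

Let $C'$ be the largest member containing $C$ that is revisited by one of the $g$ paths. If there is none, the claim holds. Since $C'\subsetneq S$, it does not contain both $u$ and $v$. If it contained exactly one of them, all $\kappa$ paths would use its boundary. Each would then use it exactly once, and none would revisit $C'$.

So $C'$ contains neither $u$ nor $v$, and the revisiting path uses at least four links of $\delta(C')$. If the other $g-1$ paths all met $C'$, we would have $|\delta(C')|\ge2g+2>\kappa$. Hence one of them avoids $C'$. That path revisits no member inside $C'$, and no member above $C'$ by maximality. This proves the claim.

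By averaging, one of the paths, say $P$, exposes total weight at most $(1-1/d)W(S)$. If $C_1,C_2,\dots$ are the maximal members that $P$ revisits, then

$$\sum_iW(C_i)\le(1-1/d)W(S).$$

For $t\ge1$, patch $P$ along the $C_i$, using the paths given by induction for $t-1$. The result has at most $h\cdot h^t$ nodes. It revisits only members revisited by these replacement paths, and their total weight is at most $(1-1/d)^{t-1}\sum_iW(C_i)$. ∎

### Proof of Theorem 10

Discard singleton members, which cannot be broken. It suffices to prove the bound $\varepsilon W(V)/2$ for strictly positive weights. Indeed, we can make all weights positive while at most doubling their sum, and if their sum is zero, any positive weights will do. Put

$$K=8dh^{t+2}/\varepsilon,\qquad L=Kh^{t+3}.$$

The *parts* of $S\in\mathcal N\cup\{V\}$ are the maximal members properly inside $S$, together with the remaining single nodes of $S$. We call $S$ their *parent*. By Proposition 8(b), chains in $\mathcal N\cup\{V\}$ have at most $h$ members.

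A small member $S$ has *class* $\lfloor\log_KW(S)\rfloor$. All other members, and $V$, have class $\infty$. A *leader* is a member whose class is less than that of its parent. Leaders are small, and distinct nested leaders have distinct classes.

**Step 1: paths in leaders.** Let $S$ be a leader of class $c$. Between two given nodes of $S$, take the path from Theorem 9 after setting to zero the weights of all members of class less than $c-1$. Call it a *leader path*.

Each of its at most $h^{t+1}$ nodes lies in at most one maximal member $C\subseteq S$ of class at most $c-2$. Such a member has $W(C)<K^{c-1}\le W(S)/K$. In the original weights, the leader path therefore revisits weight at most

$$(1-1/d)^t\sum_{C\subseteq S,\ \operatorname{class}(C)\ge c-1}y_C\;+\;\frac{h^{t+1}W(S)}K.$$

Sum this over all leaders. Each $y_C$ occurs in the first term for at most two leaders, and in the second for at most $h$. So if we use at most one leader path per leader, the total revisited weight is at most

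$$\big(2(1-1/d)^t+h^{t+2}/K\big)W(V)\le\varepsilon W(V)/2.\tag{4}$$

**Step 2: routes through members.** We define a *route* between two nodes of a part $S$ recursively.

- In a single node, the route is trivial.
- In a leader, it is a leader path.
- Otherwise it is a shortest path in $G[S]$, patched along the parts of $S$ with their routes.

The non-leader members met in this recursion lie inside $S$ and have the class of $S$. At most $K$ of them are pairwise disjoint. For a finite class this follows by comparing weights. For class $\infty$ it follows because each has more than $\tau/4\ge N/(8d)$ nodes.

There are therefore at most $Kh$ such members. By Proposition 8(c), each calls for at most $h$ routes in its parts. So a route has at most $Kh\cdot h\cdot h^{t+1}=L$ nodes. It uses at most one leader path per leader, and it revisits only members revisited by these leader paths.

**Step 3: attaching a node.** We grow $F$ from a single node. A set is *touched* if it meets the current tree. To *attach* a node $v$, do nothing if it is already in the tree. Otherwise:

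1. Let $S$ be the smallest touched set in $\mathcal N\cup\{V\}$ containing $v$. Take a shortest path $P$ in $G[S]$ from a tree node to $v$.
2. Let $z$ be the last node of $P$ in a touched part of $S$. Attach $z$ recursively. This adds nodes only inside that part.
3. Patch the portion of $P$ after $z$ along the parts of $S$, using their routes. Hang the resulting path from $z$.

The part containing $v$ is untouched, so $z\ne v$. The recursion has depth at most $h$, and it adds at most $h^2L$ nodes, all in $S$.

The path added in item 3 lies in previously untouched parts of $S$ and hangs from a node of $S$. It therefore adds no component to any member containing $S$. It breaks a member inside one of these parts only if a leader path revisits that member. A leader is untouched before its leader path is added and touched afterward, so it is used at most once in the entire construction.

**Step 4: spanning the graph.** Let $\Pi_0=\{V\}$. Obtain $\Pi_{j+1}$ by replacing each non-singleton set of $\Pi_j$ by its parts. Then $\Pi_h$ consists of single nodes. Suppose all sets of $\Pi_j$ are touched, and repeat the following round $h$ times.

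1. For each touched $C\in\Pi_{j+1}$, attach the at most $\kappa$ nodes of $C$ incident with $\delta(C)$.
2. For each untouched set of $\Pi_{j+1}$ adjacent to such a $C$ within the same set of $\Pi_j$, add one connecting link.

The links in item 2 break no further members. By Proposition 8(c), all sets of $\Pi_{j+1}$ are touched after these rounds. Repeating this for $j=0,\dots,h-1$ gives a spanning tree, whose broken weight is bounded by (4).

The attachments for different sets $C$ stay within those disjoint sets. Hence one round increases the height by at most $\kappa h^2L+1$. The final diameter is at most

$$2h^2(\kappa h^2L+1)\le4\kappa h^4L\le64d^2h^{2t+9}/\varepsilon.\qquad∎$$

### Proof of Theorem 11

**Step 1: clusters.** Give each link of $F$ the sum of $w$ over its two arcs, and sort the links by nonincreasing weight. Put $n_j=B^j$ for $j\ge0$. At *level* $j$, the first $n_j$ links are *heavy*, or all links if there are fewer.

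Delete the heavy links from $F$. Also delete the links of $F$ in $\delta(S)$, for every $S\in\mathcal I$ containing both ends of a heavy link. The remaining components are the level-$j$ *clusters*. Higher levels refine lower ones. By Proposition 8(b), level $j$ has at most $(\kappa h+2)n_j\le Bn_j$ clusters.

*Every $S\in\mathcal I$ lies inside one cluster or is a union of clusters.* Suppose $S$ is not inside one cluster. Since $F[S]$ is connected, it contains a deleted link. Either that link is heavy, or it belongs to $\delta(S')$ for some $S'\in\mathcal I$ containing a heavy link. In the second case, laminarity gives $S'\subset S$. In both cases $S$ contains a heavy link, so all links of $F$ in $\delta(S)$ were deleted.

Let $a_j$ be the total weight of the links in positions $n_j+1,\dots,n_{j+1}$. Choose $o\in\{0,\dots,k-1\}$ with

$$\sum_{j\equiv o\ (\mathrm{mod}\ k)}a_j\le w(A)/k.\tag{5}$$

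We use the levels $o,o+k,\dots,J$, where $J$ is the first of them with $n_J\ge N$. There are at most $\log_2N+2$ such levels.

**Step 2: marked nodes.** Call a directed path *canonical* if it consists of cycle arcs and revisits no member of $\mathcal L$. Subpaths of canonical paths are canonical.

A canonical path is determined by its ends. To see this, let $S$ be the smallest set in $\mathcal L\cup\{V\}$ containing both ends. The path stays in $S$. It moves between the maximal members inside $S$ only along the cycle of $S$, visiting each at most once. This determines its ends within each of those members, and induction applies. So there are at most $N^2$ canonical paths.

For each used level $j$ we choose a node set $R_j$ with this property:

> Every canonical path that meets more than $\Lambda$ level-$j$ clusters meets a level-$j$ cluster containing a node of $R_j$.

At level $o$ there are at most $B^k\le\Lambda$ clusters, so we take $R_o=\emptyset$. For $j>o$, sample $n_{j-k}$ clusters uniformly and independently, and take one node from each. A given path meeting more than $\Lambda$ clusters is missed with probability at most $e^{-\Lambda/B^{k+1}}\le N^{-3}$. By a union bound, a suitable $R_j$ exists.

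Finally put $R_{J+k}=V$. Then $|R_{j+k}|\le n_j$ at every used level.

**Step 3: one round.** Start with the out-tree $T$ consisting of the root alone. Before the round for level $j$, we maintain two invariants:

- $T$ contains $R_j$.
- In each level-$j$ cluster, the nodes of $T$ form a set that is empty or connected in $F$.

First we construct an auxiliary forest $M$ of cycle arcs. Start with $U=V(T)$. While $U\ne V$, choose a minimal set in $\mathcal L\cup\{V\}$ that meets $U$ and is not contained in $U$. Each maximal member inside it is contained in $U$ or disjoint from $U$. Its cycle has an arc from a member of the first kind to one of the second. Add that arc to $M$ and its head to $U$.

Each new arc enters only sets disjoint from the current $U$. Hence *$M$ enters each member of $\mathcal L$ at most once, and never enters one that meets $T$.* Every node is thus reached from $T$ by a canonical path in $M$.

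Call a cluster a *source* if it meets $T$. For any other cluster $\Gamma$, take a path in $M$ from $T$ to $\Gamma$, and consider its portion after the last node in a source. This portion is canonical and meets no cluster containing a node of $R_j$. It therefore meets at most $\Lambda$ clusters.

Contract the clusters and run breadth-first search from the sources along the arcs of $M$. The search has depth at most $\Lambda$. It assigns an *entry arc* from $M$ to each non-source cluster. The *base* of a cluster $\Gamma$ is $\Gamma\cap V(T)$ if $\Gamma$ is a source, and the head of its entry arc otherwise.

Add all entry arcs to $T$. Within each cluster $\Gamma$, add the paths of $F$ from the base to the nodes of $R_{j+k}\cap\Gamma$ and to the tails of entry arcs leaving $\Gamma$. Direct these paths away from the base, and call their arcs *guide arcs*.

The result is an out-tree containing $R_{j+k}$. It meets each level-$j$ cluster in a subtree of $F$. An intersection of subtrees is empty or connected, so both invariants hold at the next level. The height grows by at most $(\Lambda+1)(D_F+1)$.

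**Step 4: the excess of a round.** The number of guide arcs added is at most

$$\big((\kappa h+2)n_j+n_j\big)D_F=n_{j+1}-n_j.$$

They lie on distinct links of $F$, none of which is heavy. Their total $w$-weight is therefore at most $a_j$.

The increase in excess is the sum of $r$ over the new arcs, plus $y_S$ for each new arc entering a set $S$, minus $y_S$ for each set $S$ met for the first time. Entry arcs have $r=0$. For the sets there are three cases.

- *$S\notin\mathcal I$.* At most one entry arc enters $S$, and only if $S$ is met for the first time. All entries by guide arcs are counted in (3).
- *$S\in\mathcal I$ is a union of clusters.* The same holds for entry arcs, and no guide arc enters $S$. So $S$ contributes nothing.
- *$S\in\mathcal I$ lies in one cluster $\Gamma$.* Both $S$ and the base of $\Gamma$ are connected in $F$. If they intersect, no guide arc enters $S$. The only new arc that can enter $S$ is then the entry arc of $\Gamma$, which exists only if $\Gamma$ did not meet $T$. If they are disjoint, then $S$ did not meet $T$, no entry arc enters it, and at most one guide arc does. Again $S$ contributes nothing.

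The excess thus grows by at most $a_j$. After level $J$ the tree is spanning, and (5) bounds its excess by $w(A)/k$. Summing the height increases over the rounds gives the stated height. ∎

### Proof of Theorem 12

We use the linear multicast theorem [10, 11]. In an acyclic network with unit-capacity arcs, suppose every receiver has $a$ arc-disjoint paths from a common source. Then a linear code over a sufficiently large finite field delivers $a$ source symbols to all receivers.

Let $h'=O(mt)$ bound the path lengths in Proposition 4, and put $n=\lceil h'/\varepsilon\rceil$. Divide each shard into $4n$ packets. Use $n+h'$ steps of duration $(N-1)/(4n)=\tau/n$, so that an arc carries $N-1$ packets per step. The total duration is at most $(1+\varepsilon)\tau$.

Fix a receiver $v$. In each of the first $n$ steps, every other node can inject one packet into each of its four paths to $v$, with packets advancing one link per step. An arc then carries at most one packet per source in any step. So $v$, considered alone, can receive all packets in time.

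Form the time-expanded network, with storage arcs of sufficient capacity. Add a common source with $4n$ unit arcs to the initial copy of each node. The final copy of every node has a flow of value $4nN$ from this source, so the multicast theorem applies.

The source has exactly $4nN$ outgoing arcs. The symbols on them are therefore an invertible linear transform of the message, and we may take them to be the original packets. The code then performs allgather. ∎
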